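# A Margin-Free Proof of the Certified Robustness of Mixed Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Anderson, Kim, and Sojoudi showed that mixing the output probabilities of a Lipschitz classifier with those of an arbitrary classifier preserves a closed-form certified robust radius. Their proof introduces a strengthened notion of robustness with a margin, establishes it for the robust model, and transfers it to the mixture. This paper removes that intermediate layer. Once the attacked input is fixed, the arbitrary classifier can be replaced by a constant. The radius then bounds from below the value of a single function divided by its Lipschitz constant, and the full theorem follows in a few lines. The same substitution proves the companion theorem for randomized smoothing, and it transfers ordinary certificates for other noise distributions to the mixture. All proofs are self-contained.

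## 1. Introduction

Small adversarial perturbations can change the prediction of a neural classifier [7]. Certified defenses rule this out within a given radius, typically through Lipschitz bounds [5, 8] or randomized smoothing (RS) [6, 14]. However, robust models tend to be less accurate on clean data than standard ones.

To ease this trade-off, Bai et al. [1] take a convex combination of the probabilities of a standard model and a robust model. Their main guarantee [1, Theorem 3.5] certifies the mixture when the robust model is Lipschitz continuous, with no regularity required of the standard model. A companion result [1, Theorem A.2] treats RS models.

Since the mixture may be discontinuous, the usual Lipschitz argument does not appear to apply to it. The proofs in [1] therefore show that the robust model keeps a probability margin of $(1-\alpha)/\alpha$ throughout a ball, where $\alpha$ is its weight. A separate lemma shows that this margin outweighs the standard model.

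This work observes that the usual argument applies after all. The prediction at an attacked input depends on only one value of the standard model, so that model may be taken to be constant. The paper proceeds as follows.

- Section 3 introduces this substitution, proves the main theorem of [1], and shows that its radius is sharp.
- Section 4 covers mixing weights that depend on the input.
- Appendix A proves the RS theorem, including the Gaussian inequality that [1] cites.

Relative to the original argument, the new one has the following advantages.

- The main theorem needs no notion of robustness with a margin and no lemma. A single estimate replaces the two in [1].
- The RS theorem needs no class-dependent rescaling of the robust model and no conversion back to a margin.
- Other smoothing distributions need no new margin analysis, because their ordinary certificates suffice.

The radii are those of [1], and the contribution is the proof. In the Lipschitz case the original proof was already short and rests on the same elementary bounds, so the saving is modest. It is larger in the RS case.

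## 2. Background and Related Works

### 2.1. Notations

Let $c\ge2$ be the number of classes, let $[c]=\{1,\dots,c\}$, and let $\Delta\subset\mathbb R^c$ be the probability simplex. We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\mathbb I(A)$ for the indicator of an event $A$, and $\Phi$ for the standard normal distribution function.

The standard and robust models have logits $g,h:\mathbb R^d\to\mathbb R^c$ and softmax probabilities $G,H:\mathbb R^d\to\Delta$. In particular, all entries of $G$ are positive. For $\alpha\in[0,1]$, the mixed classifier has probabilities

$$M(x)=(1-\alpha)\,G(x)+\alpha\,H(x). \tag{2.1}$$

The logits $h_i^\alpha=\log M_i$ used in [1] have the same maximizers, so we work with $M$. A model $F$ *predicts $y$ at $x$* if $F_y(x)\ge F_i(x)$ for all $i\ne y$. It does so *uniquely* if these inequalities are strict.

### 2.2. Related Robustness Certificates

Dividing a score gap by a Lipschitz constant is a standard way to certify a single classifier [5, 8], and it is the estimate used below. Petrov et al. [13] extend it to ensembles in which every member satisfies a Lipschitz-type condition. That hypothesis is unavailable for (2.1).

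For Gaussian RS, Cohen et al. [6] derive the certificate from the Neyman–Pearson lemma [12]. Its formulation as a Lipschitz bound appears in [11, 14], and another short proof is given in [10]. For indicator functions, it is the Gaussian shift inequality [9].

### 2.3. Mixed Classifiers

The margin argument appears both in [1] and in its conference version [2]. MixedNUTS [3] builds on the same margin lemma, and Zhang et al. [4] adapt the radius to mixtures of experts. The proof in [1, 2] is the simplest earlier proof of the main theorem that we know of.

The substitution below is analogous to freezing coefficients in differential equations, from which we borrow the name. We have not seen it applied to these certificates.

## 3. Freezing the Output of the Standard Classifier

Fix a clean input $x$ and an attacked input $z=x+\delta$. The *frozen classifier* at $z$ is

$$F(u)=(1-\alpha)\,G(z)+\alpha\,H(u),\qquad u\in\mathbb R^d. \tag{3.1}$$

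It equals $\alpha H$ plus a constant vector, and $F(z)=M(z)$.

### 3.1. Certified Robust Radius

**Definition 3.1.** For $f:\mathbb R^d\to\mathbb R$, let
$$\operatorname{Lip}_p(f)=\sup_{u\ne v}\frac{|f(u)-f(v)|}{\|u-v\|_p}.$$

**Assumption 3.2.** For every $i\in[c]$, the constant $L_i=\operatorname{Lip}_p(H_i)$ is finite.

In the next statement, a fraction with zero denominator is read as $+\infty$, $0$, or $-\infty$, according to the sign of its numerator.

**Theorem 3.3** ([1, Theorem 3.5]). *Under Assumption 3.2, let $\alpha\in[\frac12,1]$ and let $H$ predict $y$ at $x$. Then $M$ predicts $y$ at $x+\delta$ whenever*

$$\|\delta\|_p\le r^\alpha_{\mathrm{Lip},p}(x):=\min_{i\ne y}\frac{\alpha\big(H_y(x)-H_i(x)\big)+\alpha-1}{\alpha\,(L_y+L_i)}. \tag{3.2}$$

*The prediction is unique if $\alpha<1$ or $\|\delta\|_p<r^\alpha_{\mathrm{Lip},p}(x)$.*

*Proof.* Fix $i\ne y$ and freeze at $z=x+\delta$. The function $D=F_y-F_i$ equals $\alpha(H_y-H_i)$ plus the constant $(1-\alpha)(G_y(z)-G_i(z))\ge\alpha-1$. So $D(x)$ is at least the numerator in (3.2), and $\operatorname{Lip}_p(D)$ is at most the denominator. Hence

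$$M_y(z)-M_i(z)=D(z)\ \ge\ D(x)-\operatorname{Lip}_p(D)\,\|\delta\|_p\ \ge\ 0 .$$

The last inequality is strict if the one in (3.2) is strict. It is also strict if $\alpha<1$, because the constant then exceeds $\alpha-1$. ∎

Intuitively, the standard model can shift the score gap but cannot change its slope. Each perturbation has its own frozen classifier, and all of these obey the same two bounds.

The proof compares $D$ only at $x$ and $z$. It therefore also gives the local version in [1], in which the Lipschitz bounds need only hold between $x$ and the perturbed inputs.

### 3.2. Tightness of the Radius

No larger radius holds in general, and the exception to uniqueness is necessary. To see this, take $c=2$, $d=1$, $x=0$, $\alpha\in(\frac12,1]$, $a\in(\frac1{2\alpha},1)$, and $L>0$, and put $r=(a-\frac1{2\alpha})/L$. Choose a smooth $L$-Lipschitz function $H_1:\mathbb R\to(0,1)$ that equals $a-Lu$ on a neighborhood of $[0,r]$. Let $H_2=1-H_1$, and let $G\equiv(\eta,1-\eta)$ with $\eta\in(0,1)$.

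The radius (3.2) equals $r$, and on this neighborhood

$$M_1(u)-M_2(u)=2\alpha L\,(r-u)+2(1-\alpha)\,\eta .$$

For any $u$ slightly larger than $r$, this is negative once $\eta$ is small enough. When $\alpha=1$, the two classes tie at $u=r$. In that boundary case, the conclusion "$\arg\max=y$" of [1] must be read as "$y$ is a maximizer", which is also what the proof there establishes.

### 3.3. Transferring Other Certificates

Bai et al. suggest developing margin-based guarantees for further base models in order to certify their mixtures. For convex families that contain the constants, freezing gives a certificate without this step.

**Definition 3.4.** Let $\mathcal H$ be a family of maps $\mathbb R^d\to\Delta$. A function $\rho:[0,1]^2\to[-\infty,\infty]$ is a *certificate for $\mathcal H$* if every $F\in\mathcal H$ predicts $y$ at $x+\delta$ whenever $F_y(x)\ge a$, $\max_{i\ne y}F_i(x)\le b$, and $\|\delta\|_p\le\rho(a,b)$.

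**Proposition 3.5.** *Let $\mathcal H$ be convex and contain all constant maps into $\Delta$. If $\rho$ is a certificate for $\mathcal H$ and $H\in\mathcal H$, then $M$ predicts $y$ at $x+\delta$ whenever*

$$\|\delta\|_p\le\rho\Big(\alpha H_y(x),\ \alpha\max_{i\ne y}H_i(x)+1-\alpha\Big).$$

*Proof.* The frozen classifier $F$ at $z=x+\delta$ lies in $\mathcal H$ and satisfies

$$\alpha H_j(x)\le F_j(x)\le\alpha H_j(x)+1-\alpha,\qquad j\in[c]. \tag{3.3}$$

It therefore predicts $y$ at $z$, where it agrees with $M$. ∎

For any fixed distribution of the noise $\xi$, the smoothed classifiers $u\mapsto\mathbb E[\overline H(u+\xi)]$ with measurable $\overline H:\mathbb R^d\to\Delta$ form such a family. Appendix A proves the Gaussian case from first principles.

## 4. Input-Dependent Mixing Weight

Adaptive smoothing [1] replaces $\alpha$ in (2.1) by a function $\alpha(\cdot)$ of the input. As remarked there, a lower bound on this function preserves the certificate. This follows by freezing the weight as well.

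**Corollary 4.1.** *Under Assumption 3.2, let $H$ predict $y$ at $x$. Let $\alpha(\cdot)$ be any function with values in $[\alpha_{\min},1]$, where $\alpha_{\min}\ge\frac12$. Then the adaptive mixture predicts $y$ at $x+\delta$ whenever $\|\delta\|_p\le r^{\alpha_{\min}}_{\mathrm{Lip},p}(x)$.*

*Proof.* At $z=x+\delta$, the adaptive mixture agrees with the mixture of constant weight $\alpha(z)$. Dividing the numerator and denominator of (3.2) by $\alpha$ shows that the radius is nondecreasing in $\alpha$. Hence Theorem 3.3 applies with the weight $\alpha(z)$. ∎

The remaining theorem of [1] is an existence statement. For completeness, we give it in pointwise form, using the same selector as [1].

**Theorem 4.2** ([1, Theorem 4.1]). *Let $\mathcal D$ be a set of input-label pairs such that closed $\ell_p$ balls of radius $\epsilon$ around differently labeled inputs are disjoint. There is a function $\alpha(\cdot)$ such that, for all $(x,y)\in\mathcal D$ and $\|\delta\|_p\le\epsilon$, the adaptive mixture predicts $y$ at $x+\delta$ whenever $G$ or $H$ does.*

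*Proof.* Every point $z$ in the union of the balls inherits exactly one label. Set $\alpha(z)=0$ if $G$ predicts that label at $z$, and set $\alpha=1$ everywhere else. On the balls, the mixture equals $G$ where $G$ is correct and equals $H$ otherwise. ∎

Taking probabilities shows that this mixture is at least as accurate as each base model under every perturbation distribution supported in the $\epsilon$-ball. The same proof applies if only unique predictions count as correct.

## 5. Conclusions

At any one attacked input, a mixed classifier agrees with a scaled copy of its robust component plus a constant. This copy inherits the regularity of the robust model, so the ordinary certification estimate applies directly. The observation yields both certified radii of [1] without a theory of margins, and it carries over to other smoothing distributions and to adaptive weights.

## Appendix A. Certified Radius for Randomized Smoothing Base Classifiers

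**Assumption A.1.** The robust model is $H(u)=\mathbb E[\overline H(u+\xi)]$, where $\xi\sim\mathcal N(0,\sigma^2I_d)$, $\sigma>0$, and $\overline H:\mathbb R^d\to[0,1]^c$ is measurable. No component of $\overline H$ is almost everywhere $0$ or almost everywhere $1$.

The last condition ensures that every $H_j$ takes values in $(0,1)$. The following lemma is known [11, 14]. We include the Neyman–Pearson proof [6, 12] so that no step rests on a citation.

**Lemma A.2.** *Let $f:\mathbb R^d\to[0,1]$ be measurable, and suppose that $S(u)=\mathbb E[f(u+\xi)]$ takes values in $(0,1)$. Then $\operatorname{Lip}_2(\Phi^{-1}\circ S)\le1/\sigma$.*

*Proof.* Fix $u\ne v$, and put $t=\|v-u\|_2/\sigma$ and $a=\Phi^{-1}(S(u))$. The variable $Z=\langle\xi,v-u\rangle/(\sigma^2t)$ is standard normal. The density of $\mathcal N(v-u,\sigma^2I_d)$ relative to $\mathcal N(0,\sigma^2I_d)$, evaluated at $\xi$, is $\Lambda(Z)=e^{tZ-t^2/2}$.

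The variable $W=f(u+\xi)-\mathbb I(Z\ge-a)$ has mean zero. It is nonpositive when $Z\ge-a$ and nonnegative otherwise. Since $\Lambda$ is increasing, $W\Lambda(Z)\le W\Lambda(-a)$, and so

$$S(v)-\Phi(a+t)=\mathbb E[W\Lambda(Z)]\le\Lambda(-a)\,\mathbb E[W]=0 .$$

Thus $\Phi^{-1}(S(v))\le\Phi^{-1}(S(u))+t$. Exchanging $u$ and $v$ finishes the proof. ∎

**Theorem A.3** ([1, Theorem A.2]). *Under Assumption A.1, let $\alpha\in[\frac12,1]$, let $H$ predict $y$ at $x$, and let $y'$ maximize $H_i(x)$ over $i\ne y$. Then $M$ predicts $y$ at $x+\delta$ whenever*

$$\|\delta\|_2\le r_\sigma^\alpha(x):=\frac\sigma2\Big(\Phi^{-1}\big(\alpha H_y(x)\big)-\Phi^{-1}\big(\alpha H_{y'}(x)+1-\alpha\big)\Big).$$

*The prediction is unique if $\alpha<1$ or $\|\delta\|_2<r_\sigma^\alpha(x)$.*

*Proof.* Fix $i\ne y$ and freeze at $z=x+\delta$. Each $F_j$ takes values in $(0,1)$ and is the Gaussian smoothing of the $[0,1]$-valued function $(1-\alpha)G_j(z)+\alpha\overline H_j$. Let $D=\Phi^{-1}\circ F_y-\Phi^{-1}\circ F_i$. By Lemma A.2 and then (3.3),

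$$D(z)\ \ge\ D(x)-\frac2\sigma\|\delta\|_2\ \ge\ \frac2\sigma\big(r_\sigma^\alpha(x)-\|\delta\|_2\big)\ \ge\ 0 .$$

Since $\Phi^{-1}$ is strictly increasing and $F(z)=M(z)$, it follows that $M_y(z)\ge M_i(z)$. The middle inequality is strict if $\alpha<1$, because then $F_y(x)>\alpha H_y(x)$. The last is strict if $\|\delta\|_2<r_\sigma^\alpha(x)$. ∎
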